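# OFF-POLICY EVALUATION WHEN FEW DECISIONS MATTER: THE MINIMAX PRICE OF UNKNOWN SPARSITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a history-dependent policy from logged episodes can require $C^T$ samples, where $T$ is the horizon and $C$ bounds the per-step importance ratio. We determine how far this cost falls when only $s$ decisions per episode matter and the learner does not know which. The environment is arbitrary, and no history needs to be seen twice. First, suppose that at most $s$ decisions are *pivotal*, meaning that changing one of them alone changes the return. The minimax sample complexity is then $\Lambda^{1-o(1)}/\varepsilon^2$ as $s,T\to\infty$, where $\Lambda=\sum_{k\le s^2}\binom Tk(C-1)^k$. At small accuracy $\varepsilon$ it is $\Lambda/\varepsilon^2$ up to absolute constants. *Thus $s$ pivotal decisions cost about $T^{s^2}$ episodes, and $\sqrt T$ of them restore the full curse of horizon.* Second, suppose that at most $s$ histories per episode are *active*, meaning that the choice of policy there affects the expected return. Known active histories cost $\Theta(C^s/\varepsilon^2)$ episodes. If they are described by one of $M$ candidate rules, the cost at long horizons is $\Theta(C^{2s}\ln M/\varepsilon^2)$. *Discovery therefore squares the importance-sampling factor, even with two candidates.* Without candidates, one active history per episode is already exponentially hard.

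## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from episodes logged under another policy. When the observed process is not Markov, the general method is importance sampling (Precup et al., 2000), whose variance can grow as $C^T$. Yet the outcome of a long episode often turns on a handful of decisions. If their locations were known, one could reweight those decisions alone. Usually the locations are unknown and vary between episodes.

Anonymous (2026) proposed *effective sparsity* as a way around the exponential history space. They bound the observed-history part of the first-order OPE error by a polynomial in $T$ when few history coefficients are active. Their derivation needs every conditioning history to be visited, so, as they note, it gives no polynomial sample complexity. They ask for estimators that discover the active histories and for minimax lower bounds. We answer both questions for arbitrary environments with known logging probabilities, under two natural meanings of "few decisions matter".

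Our first contribution is the minimax sample complexity when at most $s$ decisions are pivotal. It is governed by

$$\Lambda_d=\sum_{k=0}^{d}\binom Tk(C-1)^k,\qquad d=\min\{s^2,T\}. \tag{1}$$

An unbiased estimator with variance at most $\Lambda_d/n$ follows from the sensitivity theorem of Huang (2019). One might expect the square in $s^2$ to be an artifact of insisting on zero bias. We prove that it is necessary, with leading constant one, for every estimator and even for error $0.49$ on a return in $[0,1]$. This lower bound is our main technical result.

Our second contribution is the minimax cost of discovering active histories. Given $M$ candidate rules for flagging them, a pairwise comparison estimator needs $O(C^{2s}\ln M/\varepsilon^2)$ episodes, regardless of the horizon and the alphabets. We prove a matching lower bound as soon as $T$ exceeds a constant multiple of $\ln(C^{2s}\ln M)$.

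Our third contribution concerns approximate sparsity. Suppose a finite list contains the true action-value function. An $\ell_q$ bound on the effects of the decisions then gives horizon-free evaluation for every $q<1$. An $\ell_1$ bound leaves the problem exponentially hard.

**Roadmap.** Section 2 reviews earlier work. Sections 3, 4 and 5 treat pivotal decisions, active histories and approximate sparsity. The proofs are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\kappa=C-1$, and $\mathbf 1$ is the all-ones vector. The letters $c,K$ denote positive absolute constants that may change between occurrences. The *sensitivity* $\mathrm{sens}(f)$ of $f:\{0,1\}^m\to\mathbb R$ is the maximum over $x$ of the number of coordinates whose flip changes $f(x)$. The *degree* of $f$ is that of its multilinear representation.

## 2 Related work

**Evaluation under partial observability.** Zhang & Jiang (2025) obtain polynomial guarantees for history-dependent policies from a realizable model class with coverage and revealing conditions. Jajoo (2026) and Luo et al. (2026) show that the multi-step version of these conditions does not suffice under history-dependent logging. Kuang et al. (2025) and Anonymous (2026) study confounded models with proxy rank conditions. We impose no latent-state structure, but we assume that the logging probabilities are known.

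**Omitting importance ratios.** Guo et al. (2017), Shen et al. (2021) and Bossens & Thomas (2024) reduce variance by dropping the ratios of irrelevant steps. Our estimator for a *known* active set is of this type. Our selection rule adapts the pairwise comparisons of Goldenshluger & Lepski (2011) and Xie & Jiang (2021); Su et al. (2020) select among ordered OPE estimators. We know of no earlier minimax lower bound for discovering the relevant steps.

**Low-degree estimators and sensitivity.** Truncated expansions of the importance weight appear in Tang et al. (2020) and, for low-order network interference, in Cortez-Rodriguez et al. (2023). Our estimator in Section 3 is such an expansion. The result closest to our lower bound is due to Bun & Thaler (2017), who construct functions with certificate complexity $s$ and approximate degree $s^{2-o(1)}$. We work with signed mixtures of functions and reach $(1-o(1))s^2$. Our construction uses ORs of block tests in the style of Rubinstein (1995), the codes of Graham & Sloane (1980), and Chebyshev-damped interpolation as in Kahn et al. (1996).

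## 3 Evaluation with few pivotal decisions

### 3.1 Setup

An episode is $(O_1,A_1,\dots,O_T,A_T,R)$, with return $R\in[0,1]$. The alphabets are finite but arbitrarily large. The conditional laws of $O_t$ and $R$ given the past are arbitrary and unknown. Let $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$.

The target policy $\pi$ and the logging policy $\pi^b$ are known. They may depend on all of $H_t$, and they satisfy $\pi_t(a\mid h)\le C\pi_t^b(a\mid h)$ for some $C\ge2$. Put

$$\rho_t=\frac{\pi_t(A_t\mid H_t)}{\pi^b_t(A_t\mid H_t)},\qquad V(\pi)=\mathbb E^\pi R .$$

The data are $n$ independent episodes from $\pi^b$. The *sample complexity* of a family of problems is the least $n$ for which some estimator has error at most $\varepsilon$ with probability at least $3/4$ on every problem in the family.

For $z\in\{0,1\}^T$, let $\pi^z$ follow $\pi$ at the steps with $z_t=1$ and $\pi^b$ elsewhere. Collect the randomness of the environment and the policies in an unobserved seed $\omega$, and let $R_\omega(z)$ be the return of $\pi^z$. Decision $t$ is *pivotal* at $(\omega,z)$ if handing it to the other policy changes the return.

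**Definition 3.1.** A problem is *$s$-pivotal* if there is a random function $R_\omega:\{0,1\}^T\to[0,1]$ with $\mathrm{sens}(R_\omega)\le s$ almost surely and $\mathbb ER_\omega(z)=V(\pi^z)$ for all $z$.

The pivotal decisions may depend on the seed and on all the other decisions. The definition also covers an average of many rewards, each with at most $s$ pivotal decisions, since the seed can select one reward at random. In that case every decision may affect the total return, after any delay.

### 3.2 Main bound

Let $n_{\rm piv}$ be the sample complexity of $s$-pivotal problems. Let $\widehat V_d$ be the sample mean of $RW_d$, where

$$W_d=\sum_{S\subseteq[T],\,|S|\le d}\ \prod_{t\in S}(\rho_t-1). \tag{2}$$

This weight takes $O(Td)$ operations to compute. The next result is proved in Appendices A and B.

**Theorem 3.1 (Price of pivotal decisions).** *Let $s,T\ge1$, $C\ge2$, $0<\varepsilon\le0.49$ and $d=\min\{s^2,T\}$.*

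*(a) On every $s$-pivotal problem, $\widehat V_d$ is unbiased with variance at most $\Lambda_d/n$. Hence $n_{\rm piv}\le5\Lambda_d/\varepsilon^2$.*

*(b) For an absolute constant $K$,*
$$n_{\rm piv}\ \ge\ \frac{\Lambda_d^{\,1-Kd^{-1/9}}}{33\,\varepsilon^2}.$$

*(c) If $\varepsilon\le(2s)^{-2s}/3$, then $n_{\rm piv}\ge\Lambda_d/(33\varepsilon^2)$.*

*The lower bounds hold with two actions, no observations and a binary return.*

For fixed $s$, part (a) is polynomial in the horizon. It requires no model class and no repeated visits, and the estimator never locates the pivotal decisions. Parts (b) and (c) show that allowing bias or trying to locate them cannot substantially help. For example, two pivotal decisions cost $\Theta((CT)^4/\varepsilon^2)$ episodes when $T\ge4$ and $\varepsilon\le1/768$.

**Corollary 3.1 (Square-root threshold).** *Fix $C\ge2$, $0<\varepsilon\le0.49$ and $\alpha>0$. Let $s=\lfloor\alpha\sqrt T\rfloor$ and $x=\min\{\alpha^2,1-1/C\}$. Then*

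$$\lim_{T\to\infty}\frac{\ln n_{\rm piv}}T=x\ln\frac{C-1}x+(1-x)\ln\frac1{1-x}.$$

This follows from (a) and (b) by applying Stirling's formula to the largest term of (1). The limit equals $\ln C$ once $\alpha^2\ge1-1/C$. Ordinary importance sampling then has the optimal exponent, although only a vanishing fraction of the decisions can ever be pivotal.

**Remark 3.1 (Environments that read few decisions).** Suppose each $R_\omega$ is a decision tree of depth $s$, as when only $s$ triggered decisions are ever consulted. The sample complexity is then $\Theta(\Lambda_{\min\{s,T\}}/\varepsilon^2)$ for all $\varepsilon\le0.49$ (Appendix B.3). Passing from "at most $s$ are read" to "at most $s$ are pivotal" raises the horizon exponent from $s$ to about $s^2$.

## 4 Discovering active histories

### 4.1 Setup

We now measure relevance through expected values. Let $Q_t(h,a)$ be the expected return from playing $a$ at $h$ and following $\pi$ afterwards. The *effect* of the decision at $h$ is

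$$\Delta_t(h)=\sum_aQ_t(h,a)\big(\pi_t(a\mid h)-\pi^b_t(a\mid h)\big).$$

A history is *active* if its effect is nonzero. An action at an inactive history may still change all later observations.

A *detector* $\tau$ consists of maps $\tau_t$ from histories to $\{0,1\}$. Its size and residual are

$$s(\tau)=\max\sum_t\tau_t(H_t),\qquad \beta(\tau)=\max\sum_t(1-\tau_t(H_t))\,|\Delta_t(H_t)|,$$

with maxima over all trajectories. The learner receives a list $\mathcal T$ of at most $M$ detectors and does not know their residuals.

Let $\widehat V_\tau$ be the sample mean of $R\prod_{t:\tau_t(H_t)=1}\rho_t$, clipped to $[0,1]$. Let $\tau\vee\tau'$ flag every history flagged by either detector. With $r_\tau=3C^{s(\tau)}\sqrt{\ln(2M^2/\delta)/n}$, choose $\hat\tau\in\mathcal T$ to minimize

$$S(\tau)=r_\tau+\max_{\tau'\in\mathcal T}\big\{|\widehat V_{\tau\vee\tau'}-\widehat V_\tau|-r_{\tau'}\big\}. \tag{3}$$

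### 4.2 Main bound

Both theorems below are proved in Appendix C.

**Theorem 4.1 (Oracle inequality).** *With probability at least $1-\delta$,*

$$|\widehat V_{\hat\tau}-V(\pi)|\le\min_{\tau\in\mathcal T}\Big\{3\beta(\tau)+12\,C^{s(\tau)}\sqrt{\ln(2M^2/\delta)/n}\Big\}.$$

Let $n_{\rm act}$ be the sample complexity of problems whose list contains a detector with $s(\tau)\le s$ and $\beta(\tau)=0$.

**Theorem 4.2 (Price of discovery).** *Let $1\le s\le T$, $C\ge2$ and $0<\varepsilon\le1/36$. If $M=1$, then $n_{\rm act}=\Theta(C^s/\varepsilon^2)$. If $M\ge2$, then*

$$\frac c{\varepsilon^2}\min\{C^{2s}\ln M,\ e^{cT}\}\ \le\ n_{\rm act}\ \le\ \frac K{\varepsilon^2}\min\{C^{2s}\ln M,\ C^T\}.$$

The square has a simple cause. Two environments with different active sets and different values may disagree only on episodes that follow the target on *both* sets. Such episodes have probability $C^{-2s}$. The harder part of the proof is to retain the factor $\ln M$ at short horizons.

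**Corollary 4.1 (No candidate list).** *Let $\varepsilon\le1/36$. If the learner knows only that each trajectory contains at most one active history, the sample complexity is at least $ce^{cT}/\varepsilon^2$.*

Indeed, a list can only help, so Theorem 4.2 applies with $s=1$ and arbitrarily large $M$. One pivotal decision, by contrast, costs only $O(CT/\varepsilon^2)$ episodes. Neither notion implies the other: a return equal to the action at a hidden random time can be 1-pivotal with every history active.

## 5 Application to approximate sparsity

### 5.1 Decaying decision effects

Effects may be small without being zero. The next result, proved in Appendix D, identifies how fast they must decay.

**Corollary 5.1.** *Let $0<q\le1$, $M\ge2$ and $0<\varepsilon\le1/12$. Suppose $Q$ belongs to a given list of $M$ functions, and $\sum_t|\Delta_t(H_t)|^q\le1$ on every trajectory. If $q<1$ and $a=q/(1-q)$, the sample complexity $n_q$ satisfies*

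$$\tfrac12\exp\Big(\tfrac18\min\big\{T,\lfloor(12\varepsilon)^{-a}\rfloor\big\}\Big)\le n_q\le K\,C^{2(6/\varepsilon)^a}\,\frac{\ln M}{\varepsilon^2}.$$

*If $q=1$, then $n_q\ge\frac12e^{T/8}$.*

The effective residual mass of Anonymous (2026) is an $\ell_1$ norm of centered coefficients. Its analogue for decision effects is therefore exactly the point at which horizon-free evaluation fails. This does not contradict their first-order bounds, which concern different coefficients.

### 5.2 Summary and scope

| Structure | Sample complexity multiplied by $\varepsilon^2$ |
|---|---|
| $s$ decisions read, locations unknown | $\Theta(\Lambda_{\min\{s,T\}})$ |
| $s$ decisions pivotal, locations unknown | $\Lambda_{\min\{s^2,T\}}^{1-o(1)}$ as $s,T\to\infty$ |
| $s$ active histories, known | $\Theta(C^s)$ |
| $s$ active histories, $M\ge2$ candidates | $\Theta(C^{2s}\ln M)$, while this is at most $e^{cT}$ |
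| One active history, no candidates | $e^{\Theta(T)}$ for fixed $C$ |

The upper bounds allow arbitrary partial observability, but they use the ratios $\rho_t$. They do not cover a logger that acts on a hidden state with unrecorded probabilities, which is the setting of Anonymous (2026). Our hard instances are not claimed to satisfy proxy rank conditions.

## 6 Conclusion

Sparsity can make OPE polynomial in the horizon, or independent of it, without any Markov structure. Not knowing where the sparsity lies has a price. For pivotal decisions, the horizon exponent is about $s^2$. For active histories, the importance-sampling factor is squared.

Three limitations remain. Theorem 3.1(a) needs the pivot bound to hold for almost every seed. Part (b) is informative only for large $s$ and $T$, although part (c) covers all of them. Finally, the exponential terms in Theorem 4.2 do not match, and the selection rule compares all $M^2$ pairs.

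## AI use statement

This paper and its proofs were produced by an AI system. They have not been independently refereed.

## References

Anonymous. Effective sparsity in distribution and error estimation and off-policy evaluation. Submitted to ICLR 2027, 2026.

D. Bossens and P. Thomas. Low variance off-policy evaluation with state-based importance sampling. *IEEE Conference on Artificial Intelligence*, 2024.

M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*, 2017.

M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 2023.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 2011.

R. Graham and N. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 1980.

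Z. Guo, P. Thomas, and E. Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. *NeurIPS*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 2019.

P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 1996.

Q. Kuang, J. Wang, F. Zhou, and Z. Qi. Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*, 2025.

Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

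D. Precup, R. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

D. Rubinstein. Sensitivity vs. block sensitivity of Boolean functions. *Combinatorica*, 1995.

S. Shen, Y. Ma, O. Gottesman, and F. Doshi-Velez. State relevance for off-policy evaluation. *ICML*, 2021.

Y. Su, P. Srinath, and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. *ICML*, 2020.

Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.

## A Proof of the pivotal upper bound

We use Huang's theorem: *every $f:\{0,1\}^T\to\{0,1\}$ has degree at most $\mathrm{sens}(f)^2$.*

*Proof of Theorem 3.1(a).* Write $R_\omega=\int_0^1\mathbb I\{R_\omega>u\}\,du$. Each integrand has sensitivity at most $s$, and hence degree at most $d$. Averaging over $u$ and $\omega$ shows that $z\mapsto V(\pi^z)$ has degree at most $d$. By change of measure,

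$$V(\pi^z)=\mathbb E^{\pi^b}\Big[R\prod_t\big(1+z_t(\rho_t-1)\big)\Big]=\sum_{S\subseteq[T]}\mathbb E^{\pi^b}\Big[R\prod_{t\in S}(\rho_t-1)\Big]\prod_{t\in S}z_t .$$

The multilinear representation is unique, so the coefficients with $|S|>d$ vanish. Setting $z=\mathbf 1$ gives $V(\pi)=\mathbb E^{\pi^b}[RW_d]$.

Let $W_{t,k}$ be the sum (2) taken over subsets of $[t]$ of size at most $k$. Then $W_{0,k}=W_{t,0}=1$ and

$$W_{t,k}=W_{t-1,k}+(\rho_t-1)W_{t-1,k-1}.$$

Given $H_t$, the ratio $\rho_t\in[0,C]$ has mean one, so its variance is at most $\kappa$. Therefore

$$\mathbb EW_{t,k}^2\le\mathbb EW_{t-1,k}^2+\kappa\,\mathbb EW_{t-1,k-1}^2 .$$

Induction with Pascal's identity gives $\mathbb EW_d^2\le\Lambda_d$. By Chebyshev's inequality, $\lceil4\Lambda_d/\varepsilon^2\rceil$ episodes suffice. □

## B Proofs of the pivotal lower bounds

All lower bounds in this paper use the same policies. The actions are $0$ and $1$. The target always plays $1$, and the logger plays $1$ independently with probability $1/C$. Unmarked expectations refer to the logger.

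If two values differ by more than $2\varepsilon$, a successful estimator forces the two laws of the data to be at total variation distance at least $1/2$.

### B.1 Signed mixtures of low-sensitivity functions

For $F:\{0,1\}^N\to\mathbb R$, define its *cost*

$$\|F\|_s=\min\Big\{\sum_i|c_i|:\ F=\sum_ic_if_i,\ \ |f_i|\le1,\ \ \mathrm{sens}(f_i)\le s\Big\},$$

with $\|F\|_s=\infty$ if there is no such representation. The cost satisfies the triangle inequality, and $\|F\|_\infty\le\|F\|_s$.

**Lemma B.1 (Two environments).** *Let $\bar G:\{0,1\}^T\to\mathbb R$ and $\theta=2.01\varepsilon$ satisfy $\bar G(\mathbf 1)=1$ and $\theta\|\bar G\|_\infty\le1$. Consider the two environments without observations in which, given the actions $a$, the return is Bernoulli with mean $(1\pm\theta\bar G(a))/2$. An estimator that succeeds on both needs*
$$n\ge\frac1{33\,\varepsilon^2\,\mathbb E\bar G^2}.$$
*If $\theta\|\bar G\|_s\le1$, both problems are $s$-pivotal.*

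*Proof.* The values differ by $\theta>2\varepsilon$. The Hellinger affinity of one episode is

$$\mathcal A=\mathbb E\sqrt{1-\theta^2\bar G^2}\ge1-\theta^2\,\mathbb E\bar G^2.$$

For $n$ episodes, the squared total variation distance is at most $1-\mathcal A^{2n}\le2n\theta^2\mathbb E\bar G^2$. This must be at least $1/4$, which gives the bound.

Now write $\bar G=\sum_ic_if_i$ with $\theta\sum_i|c_i|\le1$. The seed selects $\phi=\pm\,\mathrm{sign}(c_i)f_i$ with probability $\theta|c_i|$, and $\phi=0$ otherwise. It also contains an independent uniform $U\in[0,1]$ and the logger's bits $b$. The actions of $\pi^z$ are $z\vee b$. The function

$$R_\omega(z)=\mathbb I\{U\le(1+\phi(z\vee b))/2\}$$

realizes the required return and has sensitivity at most $s$. □

A function is *symmetric* if it depends only on the number $j$ of zeros in its argument. We then write its value as $F(j)$.

**Lemma B.2 (Symmetric functions are cheap).** *Let $m,b\le s$ and $N\le mb$. Every symmetric $F$ on $\{0,1\}^N$ satisfies $\|F\|_s\le(2b)^{2m}\|F\|_\infty$.*

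*Proof.* Split the coordinates into at most $m$ blocks of length at most $b$. Within a block, classify words by their weight and by $\sum_tt\,x_t \bmod b$, where $t$ is the position in the block. There are at most $b(b+1)$ classes.

Two words in one class cannot be at distance two, because moving a single one changes the checksum. Hence every word has at most one neighbor in any given class.

The function $F$ is constant on each product of classes $\prod_iE_i$, and there are at most $(b(b+1))^m$ such products. Let $y_i$ indicate that block $i$ lies in $E_i$. The indicator of the product is

$$\prod_iy_i=\sum_{B}(-1)^{|B|}\prod_{i\in B}(1-y_i),$$

a sum over at most $2^m$ sets $B$ of blocks.

Consider one term $\prod_{i\in B}(1-y_i)$. Where it equals one, each block has at most one sensitive coordinate. Where it equals zero, some block in $B$ lies in its class, and every sensitive coordinate belongs to that block. Its sensitivity is thus at most $\max\{m,b\}\le s$.

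The total coefficient mass is at most $(2b(b+1))^m\|F\|_\infty\le(2b)^{2m}\|F\|_\infty$. □

For symmetric $F$ on $N$ bits and $N'\ge N$, define the *lift* $\mathsf U_{N'}F(x)$ as the average of $F(x_S)$ over all $N$-element sets $S\subseteq[N']$. Lifting preserves the value at $\mathbf 1$ and does not increase the cost.

Let $e_i^{(N)}=\sum_{S\subseteq[N],|S|=i}\prod_{t\in S}(Cx_t-1)$. These functions form an orthogonal basis of the symmetric functions, and

$$\mathbb E\big(e_i^{(N)}\big)^2=\binom Ni\kappa^i,\qquad \mathsf U_Te_i^{(N)}=\frac{\binom Ni}{\binom Ti}\,e_i^{(T)}. \tag{4}$$

The ratio $\binom Ni/\binom Ti$ is nonincreasing in $i$. So if a symmetric $F$ is orthogonal to all polynomials of degree less than $k$, then

$$\mathbb E(\mathsf U_TF)^2\le\frac{\binom Nk}{\binom Tk}\,\mathbb EF^2. \tag{5}$$

### B.2 A function of nearly full degree and nearly unit cost

Lemma B.2 lets us delete a sufficiently small symmetric tail at negligible cost. After a deletion, a further lift has a much smaller tail, which can in turn be deleted in a larger dimension. Two rounds take us from $\sqrt N$ to $N$ dimensions.

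**Lemma B.3.** *There is an absolute constant $N_0$ such that the following holds for all $N\ge N_0$ and $C\ge2$. Put $\sigma=\lceil\sqrt N\rceil$. There are an integer $\ell<N$ with $\ell\le KN^{7/8}\ln^2N$ and a symmetric $G$ on $\{0,1\}^N$ such that:*

1. *$G(\mathbf 1)=1$ and $\|G\|_\sigma\le1.01$;*
2. *$G$ is orthogonal to all polynomials of degree less than $N-\ell$;*
3. *$\mathbb EG^2\le\kappa^{\ell-N}$.*

*Proof.* Set

$$L=\lceil\ln(2\sigma)\rceil,\qquad m=\lceil\sqrt\sigma\rceil,\qquad N_1=m\sigma,$$
$$r_1=3m^2L,\qquad r_2=4mr_1,\qquad r=2r_2,\qquad D=\big\lceil2\sqrt{rN}\log_2(2N)\big\rceil,$$

and $\ell=r+D$. Then $r=O(N^{3/4}\ln N)$ and $\ell=O(N^{7/8}\ln^2N)$. Take $N$ large enough that $N_1\le N$ and $\ell<N$.

By Lemma B.2, a symmetric $F$ satisfies $\|F\|_\sigma\le e^{2mL}\|F\|_\infty$ on $N_1$ bits, and $\|F\|_\sigma\le e^{2\sigma L}\|F\|_\infty$ on $N$ bits.

*First deletion.* Let $F_0$ be the AND of $\sigma$ bits, which has cost one. Its lift satisfies

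$$\mathsf U_{N_1}F_0(j)\le(1-j/N_1)^\sigma\le e^{-j/m}.$$

Put $F_1=\mathsf U_{N_1}F_0\cdot\mathbb I\{j\le r_1\}$. The deleted part is at most $e^{-3mL}$ everywhere, so it costs at most $e^{-mL}$.

*Second deletion.* Since $0\le F_1\le\mathbb I\{j\le r_1\}$, we have $\mathsf U_NF_1(j)\le\Pr(X\le r_1)$. Here $X$ is hypergeometric with mean $\mu=jN_1/N\ge j/m$.

The expectation of a convex function of a sum drawn without replacement is at most its value with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb E2^{-X}\le e^{-\mu/2}$. For $j>r_2$ we have $\mu\ge4r_1$, so

$$\mathsf U_NF_1(j)\le2^{r_1}e^{-2r_1}\le e^{-r_1}\le e^{-3\sigma L}.$$

Put $F_2=\mathsf U_NF_1\cdot\mathbb I\{j\le r_2\}$. The deleted part costs at most $e^{-\sigma L}$. Note that $0\le F_2\le1$ and $F_2(\mathbf 1)=1$.

*Removing the low degrees.* Let $\Theta(j)=\mathrm{Ch}_D(1+(r-j)/N)$, where $\mathrm{Ch}_D$ is the Chebyshev polynomial of degree $D$. Then $\Theta\ge1$ on $[0,r]$ and $|\Theta|\le1$ on $[r,N]$.

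Recall that $\mathrm{Ch}_D(1+u)\ge\frac12(1+\sqrt{2u})^D$ for $u\ge0$, and that $1+x\ge2^x$ on $[0,1]$. For $j\le r_2$ these give

$$\Theta(j)\ge\tfrac12\,2^{D\sqrt{r/N}}\ge\tfrac12(2N)^{2r}.$$

Let $I$ be the polynomial of degree at most $r$ with

$$I(j)=(-\kappa)^jF_2(j)/\Theta(j),\qquad j=0,\dots,r.$$

These values vanish for $j>r_2$, and all are at most $2\kappa^{r_2}(2N)^{-2r}$ in absolute value. Each of the $r+1\le2^r$ Lagrange basis polynomials is bounded by $N^r$ on $[0,N]$. Therefore

$$|I(j)|\le2\kappa^{r_2}(2N)^{-r}\le\kappa^{r_2}e^{-r}\qquad(r<j\le N).$$

Define $P=I\Theta$, which has degree at most $\ell$, and set $G(j)=(-\kappa)^{-j}P(j)$.

*Property 1.* We have $G=F_2$ for $j\le r$. For $j>r$ we have $F_2=0$ and, since $\kappa\ge1$, $|G|\le e^{-r}\le e^{-3\sigma L}$. So $G-F_2$ costs at most $e^{-\sigma L}$. In total, $\|G\|_\sigma\le1+3e^{-mL}\le1.01$ for large $N$, and $G(\mathbf 1)=1$.

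*Property 2.* A point with $j$ zeros has probability $\kappa^j/C^N$. For any polynomial $u$,

$$\mathbb E[Gu]=C^{-N}\sum_{x\in\{0,1\}^N}(-1)^{j(x)}P(j(x))\,u(x).$$

This alternating sum vanishes when $\deg u<N-\ell$, because every monomial of $P(j(x))u(x)$ then omits a variable.

*Property 3.* The construction gives $|P(j)|\le\kappa^{r_2}$ at every integer $0\le j\le N$. Hence

$$\mathbb EG^2\le\kappa^{r}C^{-N}\sum_j\binom Nj\kappa^{-j}=\kappa^{r-N}\le\kappa^{\ell-N}. \qquad\square$$

### B.3 Completing the proofs

*Proof of Theorem 3.1(b).* If $d<2N_0$, a sufficiently large $K$ makes the exponent nonpositive, and Lemma B.1 with $\bar G\equiv1$ suffices.

Otherwise, let $N$ be the largest maximizer of $\binom Ti\kappa^i$ over $0\le i\le d$. These terms are nondecreasing up to $i=\lceil T/2\rceil$, so $N\ge d/2\ge N_0$. Also $\lceil\sqrt N\rceil\le s$ and $\Lambda_d\le(d+1)\binom TN\kappa^N$.

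Take $G$ from Lemma B.3, and put $\bar G=\mathsf U_TG$ and $k=N-\ell$. By (5) and the identity $\binom TN\binom Nk=\binom Tk\binom{T-k}\ell$,

$$\mathbb E\bar G^2\le\frac{\binom{T-k}\ell\kappa^\ell}{\binom TN\kappa^N}\le\frac{(d+1)(T\kappa)^\ell}{\Lambda_d}.$$

We have $\Lambda_d\ge(T\kappa/d)^d$ and $\Lambda_d\ge2^d$. Therefore

$$\frac{\ln\big((d+1)(T\kappa)^\ell\big)}{\ln\Lambda_d}\le\frac{\log_2(d+1)+\ell(1+\log_2d)}d\le Kd^{-1/9}.$$

Finally, $\theta\|\bar G\|_s\le2.01\cdot0.49\cdot1.01<1$. Lemma B.1 gives the claim. □

*Proof of Theorem 3.1(c).* On $d$ bits, let

$$G=\frac1{\Lambda_d}\sum_{i=0}^d\frac{\binom Ti}{\binom di}\,e_i^{(d)}. \tag{6}$$

Since $|Cx_t-1|\le\kappa$, with $Cx_t-1=\kappa$ at $x_t=1$, we have $|G|\le G(\mathbf 1)=1$. By (4), $\bar G=\mathsf U_TG=W_d/\Lambda_d$ and $\mathbb E\bar G^2=1/\Lambda_d$. Lemma B.2 gives $\|\bar G\|_s\le(2s)^{2s}$, so $\theta\|\bar G\|_s\le1$. Apply Lemma B.1. □

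*Proof of Remark 3.1.* A decision tree of depth $s$ has degree at most $s$. So Appendix A gives the upper bound with $d=\min\{s,T\}$. For the lower bound, use (6) with this $d$. Its lift is an average of $[-1,1]$-valued functions of $d$ coordinates. The environments of Lemma B.1 therefore read at most $s$ actions. □

## C Proofs for active-history discovery

### C.1 The upper bounds

*Proof of Theorem 4.1.* Let $\pi^\tau$ follow $\pi$ at flagged histories and $\pi^b$ elsewhere. Put $V_t=\sum_a\pi_t(a\mid H_t)Q_t(H_t,a)$ and $V_{T+1}=R$. Then

$$\mathbb E^{\pi^\tau}[V_t-V_{t+1}\mid H_t]=(1-\tau_t(H_t))\,\Delta_t(H_t).$$

Summing over $t$, as in the usual performance-difference argument, gives $|V(\pi)-V(\pi^\tau)|\le\beta(\tau)$. Also $\beta(\tau\vee\tau')\le\beta(\tau)$.

The summands defining $\widehat V_{\tau\vee\tau'}$ lie in $[0,B]$, where $B=C^{s(\tau)+s(\tau')}$. Their mean is $V(\pi^{\tau\vee\tau'})\le1$, so their variance is at most $B$.

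Put $x=B\ln(2M^2/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every pair satisfies

$$|\widehat V_{\tau\vee\tau'}-V(\pi^{\tau\vee\tau'})|\le\min\{1,\sqrt{2x}+2x/3\}\le3\sqrt x=\sqrt{r_\tau r_{\tau'}}.$$

On this event, for all $\tau,\tau'\in\mathcal T$,

$$|\widehat V_{\tau\vee\tau'}-V(\pi)|\le\beta(\tau)+(r_\tau+r_{\tau'})/2. \tag{7}$$

Applying (7) to the pairs $(\tau,\tau')$ and $(\tau,\tau)$ gives $S(\tau)\le2\beta(\tau)+\frac52r_\tau$. Since $S(\hat\tau)\le S(\tau)$,

$$\begin{aligned}|\widehat V_{\hat\tau}-V(\pi)|&\le|\widehat V_{\hat\tau}-\widehat V_{\hat\tau\vee\tau}|+|\widehat V_{\hat\tau\vee\tau}-V(\pi)|\\&\le S(\hat\tau)-r_{\hat\tau}+r_\tau+\beta(\tau)+(r_\tau+r_{\hat\tau})/2\\&\le3\beta(\tau)+4r_\tau .\qquad\square\end{aligned}$$

Taking $\delta=1/4$ gives the term $C^{2s}\ln M$ in Theorem 4.2. Ordinary importance sampling has variance at most $C^T$ per episode, which gives the other term. For $M=1$, the single detector has variance at most $C^s$ per episode.

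### C.2 A compensation lemma

For the lower bound we need many alternatives that are each close to a null environment, and whose average is exponentially close to it. In the next lemma, later terms repay the mass lost by earlier ones.

**Lemma C.1.** *Let $y_1,\dots,y_m$ be independent Bernoulli variables with mean $\eta\le1/2$, where $m\ge12\ln(1/\eta)$. There are a probability vector $p$ on $[m]$ and functions $\gamma_j(y_1,\dots,y_{j-1})\in[0,6]$ such that $g_j=\gamma_j(1-y_j)$ satisfies*

$$\sum_jp_j\,\mathbb E(g_j-1)^2\le K\eta,\qquad \Pr\Big(\sum_jp_jg_j\ne1\Big)\le Ke^{-cm}.$$

*Proof.* If $\eta\le2^{-8}$, set $I=\lceil\log_2(1/\eta)\rceil$ and $k=\lfloor m/(2I)\rfloor\ge1$. Otherwise set $I=0$. Let $k'=\lfloor m/8\rfloor\ge1$.

Form $I$ consecutive stages of $k$ indices each, followed by a final stage of $4k'$ indices. Spread mass $2^{-i}$ uniformly over stage $i\le I$, and mass $2^{-I}$ over the final stage. Unused indices get $p_j=\gamma_j=0$.

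Let $\phi_i$ be the average of the $y_j$ in stage $i$. Define

$$\Gamma_1=1,\qquad\Gamma_{i+1}=\min\{2,\,1+2\Gamma_i\phi_i\}.$$

In stage $i\le I$, set $\gamma_j=\Gamma_i$. In the final stage, set $\gamma_j=2(1+\Gamma_{I+1})$ if fewer than $k'$ earlier indices of that stage have $y=0$, and set $\gamma_j=0$ otherwise.

Suppose every $\phi_i\le1/4$, and the final stage contains at least $k'$ zeros. Then $\Gamma_{i+1}=1+2\Gamma_i\phi_i$ for all $i\le I$. Stage $i$ contributes $2^{-i}\Gamma_i(1-\phi_i)$ to $\sum_jp_jg_j$. By induction, the first $i$ stages together contribute

$$1-2^{-i}(1+\Gamma_{i+1})/2.$$

The final stage contributes $2^{-I}(1+\Gamma_{I+1})/2$, so the total is exactly one.

We bound the probability that this supposition fails. When $I>0$, we have $k\ge m/(4I)$ and $I\le2\log_2(1/\eta)$, so

$$\Pr(\phi_i>1/4)\le2^k\eta^{k/4}\le\eta^{k/8}\le2^{-m/64}.$$

By Hoeffding's inequality, the final stage has fewer than $k'$ zeros with probability at most $e^{-k'/2}$. A union bound proves the second claim.

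For the first claim, an index in stage $i\le I$ satisfies

$$(g_j-1)^2\le y_j+(\Gamma_i-1)^2\le y_j+4\phi_{i-1},$$

with $\phi_0=0$. The right side has mean at most $5\eta$. The final stage contributes at most $25\cdot2^{-I}\le25\cdot2^8\eta$. □

### C.3 The lower bounds

*Proof of the lower bounds in Theorem 4.2.* Put $Y=\prod_{t\le s}A_t$ and $\eta=C^{-s}$. Let $\tau^0$ flag the first $s$ steps.

Lemma B.1 with $\bar G=Y$ gives two environments in which $\beta(\tau^0)=0$. Hence $n_{\rm act}\ge C^s/(33\varepsilon^2)$ for every $M$. This settles $M=1$. It also settles the case $T\le200\ln(1/\eta)$, where $e^{cT}\le C^s$ for $c\le1/200$. Assume from now on that $M\ge2$ and $T>200\ln(1/\eta)$. In particular, $T\ge2s$.

*Trials.* Split the steps after $s$ into consecutive *trials*. A trial ends at its first action $0$, or after $s$ actions equal to $1$, whichever comes first. Let $y_j=1$ if trial $j$ ends in the second way. If the logger's actions are extended beyond time $T$, the $y_j$ are independent Bernoulli variables with mean $\eta$.

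Every action $0$ ends a trial. By Hoeffding's inequality, the first $m=\lfloor T/8\rfloor$ trials end by time $T$, except with probability at most $e^{-T/16}$.

Take $p$ and $g_j$ from Lemma C.1. Set $\tilde g_j=g_j$ if trial $j$ ends by time $T$, and $\tilde g_j=0$ otherwise. With $\bar g=\sum_jp_j\tilde g_j$, we obtain

$$\sum_jp_j\,\mathbb E(\tilde g_j-1)^2\le K\eta,\qquad\mathbb E(\bar g-1)^2\le Ke^{-cT}. \tag{8}$$

*Environments.* The only observation is $O_1=(J_1,\dots,J_{M-1})$, whose coordinates are independent with law $p$. In environment $i$, the return is Bernoulli with mean $f_i$, where

$$f_0=\tfrac12+3\varepsilon Y,\qquad f_i=\tfrac12+3\varepsilon Y\tilde g_{J_i}\quad(1\le i<M).$$

These means lie in $[0,1]$, and $f_0(1-f_0)\ge1/5$. The target value is $\frac12+3\varepsilon$ in environment $0$ and $\frac12$ in the others.

For $i\ge1$, let $\tau^i$ flag the steps of trial $J_i$. Whether step $t$ is flagged is determined by $H_t$, and $s(\tau^i)\le s$.

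In environment $i$ we have $\beta(\tau^i)=0$. For $i=0$ this is clear. For $i\ge1$, consider a step before trial $J_i$ starts. Either action followed by the target policy gives $\tilde g_{J_i}=0$, so both action values equal $1/2$. After that trial ends, the mean return is fixed. Thus all $M$ environments belong to the family, with the common list $\{\tau^0,\dots,\tau^{M-1}\}$.

*Indistinguishability.* Let $P_i$ be the law of one episode and $L_i=dP_i/dP_0$. Then

$$\mathbb E_{P_0}[L_iL_{i'}]=1+\mathbb E\,\frac{(f_i-f_0)(f_{i'}-f_0)}{f_0(1-f_0)}.$$

The variable $Y$ has mean $\eta$ and is independent of the trials and of $O_1$. For $i=i'\ge1$, (8) therefore bounds the last term by $v=K\varepsilon^2\eta^2$.

For distinct $i,i'\ge1$, average first over the independent indices $J_i,J_{i'}$. The numerator becomes $9\varepsilon^2Y(\bar g-1)^2$. By (8), the term lies in $[0,\bar v]$, where $\bar v=K\varepsilon^2e^{-cT}$. Consequently,

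$$\chi^2\Big(\frac1{M-1}\sum_{i\ge1}P_i^n\ \Big\|\ P_0^n\Big)\le\frac{e^{nv}-1}{M-1}+e^{n\bar v}-1 .$$

Suppose $nv\le\frac14\ln M$ and $n\bar v\le\frac14$. Since $M^{1/4}-1\le(M-1)/4$, the right side is less than one. The total variation distance is then less than $1/2$, so no estimator succeeds. Therefore

$$n_{\rm act}\ge\min\Big\{\frac{\ln M}{4v},\frac1{4\bar v}\Big\}\ge\frac c{\varepsilon^2}\min\{C^{2s}\ln M,\ e^{cT}\}.\qquad\square$$

## D Proof for approximate sparsity

*Proof of Corollary 5.1.* Let $q<1$ and $\vartheta=(\varepsilon/6)^{1/(1-q)}$. For each candidate action-value function, compute its decision effects and flag the histories where they exceed $\vartheta$ in absolute value. The detector built from the true $Q$ has size at most $\vartheta^{-q}=(6/\varepsilon)^a$ and residual at most $\vartheta^{1-q}=\varepsilon/6$. Theorem 4.1 with $\delta=1/4$ gives the upper bound.

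For the lower bounds, fix $m\le T$ and let $Z$ count the zeros among the first $m$ actions. Compare the deterministic returns

$$R=3\varepsilon\qquad\text{and}\qquad R=3\varepsilon\min\{1,4Z/m\},$$

and give the learner both action-value functions. The target values are $3\varepsilon$ and $0$.

In either environment, at most $m$ effects are nonzero, and each is at most $12\varepsilon/m$ in absolute value. So $\sum_t|\Delta_t|^q\le(12\varepsilon)^qm^{1-q}$. This is at most one if $q=1$, or if $q<1$ and $m\le(12\varepsilon)^{-a}$.

The two returns agree unless $Z<m/4$, which has logging probability at most $e^{-m/8}$. The total variation distance between the data laws is thus at most $ne^{-m/8}$. Success requires $n\ge\frac12e^{m/8}$. Taking the largest permitted $m$ proves both lower bounds. □
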